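# A Universal Law for the Optimal Weights in the Maximum Entropy on the Mean Method with Data-Driven Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an empirical prior, the maximum entropy on the mean (MEM) method returns a convex combination of $n$ training samples. We find the limiting distribution of its coefficients in high dimension. The result covers general forward operators, Gaussian noise, and log-concave priors whose log-moment generating function has a Lipschitz gradient. A sample that is too small lowers the fidelity parameter from $\alpha$ to an effective value $\rho\alpha$. The number of weights above $u/N$ is then asymptotic to $Nu^{-\rho}e^{-u}/\Gamma(1-\rho)$, where $N$ is the number of degrees of freedom of exact MEM at the effective fidelity. For denoising $d$ independent pixels, $N$ has order $\sqrt{d\log n}$.

## 1. Introduction

A linear inverse problem asks for an unknown $\hat x\in\mathbb R^d$, given $C\in\mathbb R^{m\times d}$ and a noisy observation $b=C\hat x+\eta$. The MEM method regularizes this problem with a prior $\mu$. For quadratic fidelity with parameter $a>0$, it returns
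$$x_a=\operatorname*{argmin}_x\Big\{\frac a2\|Cx-b\|^2+\kappa_\mu(x)\Big\},\qquad \kappa_\mu(x)=\inf\{\mathrm{KL}(Q\|\mu):\mathbb E_Q=x\}.$$

King-Roskamp, Choksi and Hoheisel [9] fix $a=\alpha$ and replace $\mu$ by the empirical measure of i.i.d. samples $X_1,\dots,X_n$. The solution is then $\sum_iw_iX_i$, where the probability vector $w$ minimizes
$$\frac\alpha2\Big\|\sum_iw_iCX_i-b\Big\|^2+\sum_iw_i\log(nw_i).\tag{1.1}$$
They prove convergence to $x_\alpha$ at rate $n^{-1/4}$, since improved to $n^{-1/2}$ in [10]. They also observe that $w$ can be thresholded: in one experiment, 157 of 60,000 images reproduce the reconstruction. The convergence theory does not explain this. Every $w_i$ is positive, and for a fixed compactly supported prior all weights have order $1/n$ as $n\to\infty$.

This article asks: *how many samples does a MEM reconstruction use, and how is the mass divided among them?*

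The answer involves the entropy and the degrees of freedom of the exact method,
$$k(a)=\kappa_\mu(x_a),\qquad \mathrm{df}(a)=\operatorname{Tr}\frac{\partial (Cx_a)}{\partial b}.$$
Define the *effective fidelity* $\beta$ by $k(\beta)=\log n$, and put $N=\mathrm{df}(\beta)$. Suppose that $d\to\infty$, that $\beta/\alpha\to\rho\in[0,1)$, and that $N\gg\sqrt{d\log d}$. For the priors and noise described in the abstract, Theorem 5.3 states that
$$\frac1N\,\#\Big\{i:w_i>\frac uN\Big\}\longrightarrow f_\rho(u):=\frac{u^{-\rho}e^{-u}}{\Gamma(1-\rho)}\qquad(u>0)\tag{1.2}$$
in probability, with no mass lost in the limit. The prior, the operator and the ground truth enter only through $N$ and $\rho$. The prior need not be Gaussian or have independent coordinates.

The condition $\beta<\alpha$ means $n<e^{k(\alpha)}$. The $n^{-1/2}$ bound gives no information in this range, because the constant in [10, Theorem 3.1] contains a factor at least $e^{k(\alpha)}$.

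We know of no earlier limit law for $w$, but several lines of work are close.

- The exponential of the relative entropy is the sample size needed for importance sampling of a fixed target [5]. A similar threshold governs random convex hulls [4, 7].
- Below that threshold, empirical exponential sums freeze, as in the random energy model [6, 14]. In that model the weights have a Poisson–Dirichlet limit, and boundedly many atoms carry most of the mass [15]. This accounts for the factor $u^{-\rho}$ in (1.2). The factor $e^{-u}$ and the diverging scale $N$ appear because MEM fits its tilt to the sample.
- For least squares over a polyhedron, the divergence of the fit is the dimension of the active face [12]. That identity does not describe the weights, and (1.1) has no inactive samples.

Section 2 collects the tools. Section 3 shows, for every log-concave prior with a finite moment generating function, that the empirical solution tracks an exact solution with reduced fidelity. Section 4 uses this to locate the empirical dual solution. Section 5 proves (1.2), and Section 6 applies it to thresholding and denoising.

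**Remark 1.1 (The method).** The difficulty is that the dual solution depends on the sample. We remove this dependence by taking the dual solution as the integration variable in place of $b$. This device underlies the Kac–Rice formula [1] and exact densities of M-estimators [16]. Here the Jacobian is the determinant of the identity plus a weighted sample covariance. It behaves like a tilt that acts on each sample separately, and this tilt produces (1.2).

*Notation.* We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, and $f^*$ for the Fenchel conjugate. The letter $c$ denotes absolute constants that may change between occurrences. Throughout, $d\ge2$ and $n\ge3$.

## 2. Tools from convex analysis and probability

### 2.1. The exact MEM problem

The following assumption is in force everywhere.

**Assumption 2.1.** The prior $\mu$ has a log-concave density, $L_\mu(v)=\log\int e^{\langle v,x\rangle}d\mu(x)$ is finite for all $v$, and $C$ has rank $m$.

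The rank condition costs nothing, since projecting $b$ onto the range of $C$ changes no minimizer. In particular $m\le d$.

Let $\nu$ be the law of $CX$ for $X\sim\mu$. It has a log-concave density. Put
$$\Lambda(z)=L_\mu(C^Tz),\qquad S_z(y)=\langle z,y\rangle-\Lambda(z),\qquad d\nu_z=e^{S_z}d\nu .$$
The log-concave measure $\nu_z$ has mean $\nabla\Lambda(z)$ and covariance $A(z):=\nabla^2\Lambda(z)$. We abbreviate
$$D(z',z):=\mathrm{KL}(\nu_{z'}\|\nu_z)=\Lambda(z)-\Lambda(z')-\langle z-z',\nabla\Lambda(z')\rangle .$$

Let $J(y)=\frac12\|y-b\|^2$. By MEM duality [9, 13], $y_a:=Cx_a$ minimizes $aJ+\Lambda^*$, and the dual solution $z_a$ satisfies
$$y_a=\nabla\Lambda(z_a),\qquad b=z_a/a+\nabla\Lambda(z_a),\qquad k(a)=\Lambda^*(y_a)=S_{z_a}(y_a).$$
Consequently, for all $z$ and $y$,
$$S_z(y)=k(a)-D(z_a,z)+\langle z,y-y_a\rangle.\tag{2.1}$$
By the implicit function theorem, $z_a$ is smooth in $(a,b)$, and $\partial y_a/\partial b=aA(z_a)(I+aA(z_a))^{-1}$. Thus
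$$\mathrm{df}(a)=T(a,z_a),\qquad\text{where}\quad T(a,z):=\operatorname{Tr}\big[aA(z)(I+aA(z))^{-1}\big].$$

**Lemma 2.2.** For all $a,a'>0$ we have $aJ(y_a)+k(a)\le aJ(\mathbb E_\nu)$ and
$$D(z_{a'},z_a)\le(1-a/a')\,\big(k(a')-k(a)\big).$$
In particular $k(0+)=0$, and $k$ is strictly increasing unless $b=\mathbb E_\nu$.

*Proof.* The first bound follows from $\Lambda^*(\mathbb E_\nu)=0$. Next, $D(z_{a'},z_a)=k(a')-k(a)-\langle z_a,y_{a'}-y_a\rangle$. Convexity of $J$ and optimality of $y_{a'}$ give
$$\langle z_a,y_{a'}-y_a\rangle\ge a\big(J(y_a)-J(y_{a'})\big)\ge\frac a{a'}\big(k(a')-k(a)\big).$$
Finally, if $a\ne a'$ and $b\ne\mathbb E_\nu$, then $z_a\ne z_{a'}$, so $D(z_{a'},z_a)>0$. ∎

Hence $k(\beta)=\log n$ has at most one solution. We set $\beta=\infty$ if there is none.

### 2.2. Empirical priors

Let $Y_i=CX_i$ and $\Lambda_n(z)=\log\frac1n\sum_ie^{\langle z,Y_i\rangle}$. The point $\bar y=\sum_iw_iY_i$ minimizes $\alpha J+\Lambda_n^*$. The empirical dual solution $\bar z=\alpha(b-\bar y)$ satisfies
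$$w_i\propto e^{\langle\bar z,Y_i\rangle},\qquad b=\bar z/\alpha+\nabla\Lambda_n(\bar z).\tag{2.2}$$
Write $H=-\sum_iw_i\log w_i$ for the entropy of the weights, and put $\bar k:=\Lambda_n^*(\bar y)=\log n-H$.

### 2.3. Depth and concentration

We use four known results.

**(F1)** Every closed half-space $\mathcal H$ containing $y$ satisfies
$$-\log\nu(\mathcal H)\le\Lambda^*(y)+1+2\log(4+2\Lambda^*(y)).$$
This is [4, Theorem 1.1] for the log-concave measure $\nu$, with $\varepsilon=1/(2+\Lambda^*(y))$.

**(F2)** With probability at least $1-\delta$, every half-space with
$$n\nu(\mathcal H)\ge16\big[(m+1)\log(2n+1)+\log(4/\delta)\big]$$
contains at least $n\nu(\mathcal H)/2$ of the $Y_i$. This is the relative Vapnik–Chervonenkis inequality [3, Theorem 5.1].

**(F3)** Let $P$ be log-concave on $\mathbb R^m$, $m\le d$, with covariance $\preceq I$. Every 1-Lipschitz $\varphi$ satisfies $\int\exp(|\varphi-\int\varphi\,dP|/\omega)\,dP\le2$ with $\omega=c\sqrt{\log d}$. This follows from Klartag's bound on the Poincaré constant [11, Theorem 1.2] and [8].

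**(F4)** If $g\sim\mathcal N(0,I_m)$ and $\Phi:\mathbb R^m\to\mathbb R^m$ is Lipschitz, then by [2]
$$\mathbb E\big(\langle g,\Phi(g)\rangle-\operatorname{div}\Phi(g)\big)^2\le\mathbb E\|\Phi(g)\|^2+\mathbb E\|\nabla\Phi(g)\|_F^2.$$

Outside Section 3 we also need the following.

**Assumption 2.3.** $A(z)\preceq I$ for all $z$.

Any other constant bound reduces to this one by rescaling. The assumption holds if $\|C\|\le1$ and $\mu$ is a product measure on $[0,1]^d$. By the Brascamp–Lieb inequality, it also holds if $\|C\|\le 1$ and $\mu$ has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq I$. It implies the standard bounds
$$\tfrac12\|\nabla\Lambda(z')-\nabla\Lambda(z)\|^2\le D(z',z)\le\tfrac12\|z'-z\|^2.\tag{2.3}$$

**Lemma 2.4.** Suppose Assumption 2.3 holds, and let $t\ge1$ and $a>0$.

(a) If $D(z',z)\le t$, then $\big|\sqrt{T(a,z')}-\sqrt{T(a,z)}\big|\le ct\sqrt{a\log d}$.

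(b) Let $P\le e^t\nu_z$ be a probability measure, and let $B=\int(y-\nabla\Lambda(z))(y-\nabla\Lambda(z))^TdP(y)$. Then
$$\sqrt{\operatorname{Tr}[a(I+aA(z))^{-1}B]}\le\sqrt{T(a,z)}+ct\sqrt{a\log d}.$$

*Proof.* Let $\varphi\ge0$ be 1-Lipschitz, and put $W=(I+aA(z))^{-1}$.

(a) By (F3) and the variational formula for relative entropy, the means of $\varphi$ under $\nu_z$ and $\nu_{z'}$ differ by at most $\omega(t+\log2)$. Both standard deviations are at most $c\omega$. So the two $L^2$ norms of $\varphi$ differ by at most $c\omega t$. Now
$$T(a,z)=\min_{W'}\big\{a\operatorname{Tr}(W'A(z)W'^T)+\|I-W'\|_F^2\big\},$$
with minimizer $W$. Take $\varphi(y)=\|W(y-\nabla\Lambda(z))\|$. Then $\int\varphi^2d\nu_z=\operatorname{Tr}(WA(z)W)$ and $\int\varphi^2d\nu_{z'}\ge\operatorname{Tr}(WA(z')W)$. Using $W$ as a competitor for $T(a,z')$ gives one inequality. Exchanging $z$ and $z'$ in this last step gives the other.

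(b) By (F3), $P(|\varphi-\int\varphi\,d\nu_z|>s)\le2e^{t-s/\omega}$. Hence $\|\varphi\|_{L^2(P)}\le\|\varphi\|_{L^2(\nu_z)}+c\omega t$. Take $\varphi(y)=\|W^{1/2}(y-\nabla\Lambda(z))\|$. ∎

## 3. Saturation of the fidelity parameter

In this section $b$ is fixed and $\lambda=\log(d\log n)$. We first compare $\Lambda_n^*$ with $\Lambda^*$, pairing a Chernoff bound with a depth bound as in [7].

**Lemma 3.1.** There is an absolute constant $c_0$ such that each of the following holds with probability at least $1-e^{-\lambda}$.

(a) For a given $z$, we have $S_z(\bar y)\le\bar k+\lambda$.

(b) For a given $a$ with $k(a)\le\log n-c_0\lambda$, we have $\alpha J(\bar y)+\bar k\le\alpha J(y_a)+k(a)+c\lambda$.

*Proof.* (a) Since $\mathbb Ee^{\Lambda_n(z)}=e^{\Lambda(z)}$, Markov's inequality gives $\Lambda_n(z)\le\Lambda(z)+\lambda$ with the stated probability. Now use $\bar k\ge\langle z,\bar y\rangle-\Lambda_n(z)$.

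(b) By (F1), every half-space containing $y_a$ has $\nu$-measure at least $e^{-k(a)-c\lambda}\ge e^{(c_0-c)\lambda}/n$. For large $c_0$, (F2) with $\delta=e^{-\lambda}$ applies to all of them. Keeping only the samples with $\langle z,Y_i-y_a\rangle\ge0$, we obtain
$$\Lambda_n(z)\ge\langle z,y_a\rangle-k(a)-c\lambda\qquad\text{for all }z.$$
Thus $\Lambda_n^*(y_a)\le k(a)+c\lambda$, and the claim follows from the optimality of $\bar y$. ∎

**Theorem 3.2.** Suppose $\log n>c_0\lambda$. Let $a$ be the largest number in $(0,\alpha]$ with $k(a)\le\log n-c_0\lambda$, and put $\Delta=\bar y-y_a$. With probability at least $1-2e^{-\lambda}$,
$$\frac a2\|\Delta\|^2+\Big(1-\frac a\alpha\Big)H\le c\lambda .$$
If $a<\alpha$, then on the same event $|\langle z_a,\Delta\rangle|\le H+c\lambda$.

*Proof.* We have $a(J(\bar y)-J(y_a))=\frac a2\|\Delta\|^2-\langle z_a,\Delta\rangle$. Multiply Lemma 3.1(b) by $a/\alpha$, and apply Lemma 3.1(a) with $z=z_a$. This gives
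$$\frac a2\|\Delta\|^2+\frac a\alpha\big(\bar k-k(a)\big)-c\lambda\ \le\ \langle z_a,\Delta\rangle\ \le\ \bar k-k(a)+\lambda .$$
If $a=\alpha$, we are done. Otherwise $k(a)=\log n-c_0\lambda$, so $\bar k-k(a)=c_0\lambda-H$, and both claims follow. ∎

So once $k(\alpha)$ exceeds $\log n$, raising $\alpha$ no longer changes the exact solution that the method tracks.

## 4. Locating the empirical dual solution

### 4.1. The high-dimensional setting

We now consider a sequence of problems with $d\to\infty$. The objects $\mu,C,m,n,\hat x$ depend on $d$, while $\alpha$ and $\sigma>0$ are fixed.

**Assumption 4.1.** Assumptions 2.1 and 2.3 hold. The ground truth is deterministic, with $\|C(\hat x-\mathbb E_\mu)\|\le d$. The data are $b=C\hat x+\sigma g$, where $g\sim\mathcal N(0,I_m)$ is independent of the sample. For $N=\mathrm{df}(\beta)$ we have, in probability,
$$\beta/\alpha\to\rho\in[0,1),\qquad N/\sqrt{d\log d}\to\infty .$$

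This assumption is in force in Sections 4 and 5. Its two limits involve only $n$ and the exact problem, and Section 6 verifies them in examples.

We write "w.h.p." for "with probability tending to one", and always take $d$ large. Unless stated otherwise, implied constants depend only on $\alpha,\sigma,\rho$. There is a deterministic sequence $\varepsilon_d\to0$ such that w.h.p.
$$|\beta/\alpha-\rho|\le\varepsilon_d,\qquad\sqrt{d\log d}\le\varepsilon_dN,\qquad\|g\|\le2\sqrt d.\tag{4.1}$$
By Assumption 2.3 and Lemma 2.2, this implies
$$d^{-1/2}\le N/d\le\beta<\alpha,\qquad \sup_a\|b-y_a\|\le\|b-\mathbb E_\nu\|\le2d,\qquad\log n\le2\alpha d^2.\tag{4.2}$$
In particular $\log d\le\lambda\le4\log d$.

The noise forces $k$ to increase quickly near $\beta$.

**Lemma 4.2.** For every fixed $K\ge1$, w.h.p.
$$k\Big(\frac\beta{1+1/K}\Big)\le\log n-2K\log d,\qquad k\big((1+1/K)\beta\big)\ge\log n+2K\log d.\tag{4.3}$$

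*Proof.* In this proof constants may depend on $K$. Let $q=(1+1/K)^{1/2}$, and let $\mathcal G$ be the set of integer powers of $q$ in $[1/d,2\alpha]$. It has $O(\log d)$ elements.

For $a\in\mathcal G$, let $\Phi_a(g)$ be the projection of $y_{qa}-y_a$ onto the centered ball of radius $R=3\sqrt{K\log d}$. Since $0\preceq\partial y_a/\partial b\preceq I$ for every $a$, the map $\Phi_a$ is $\sigma$-Lipschitz. By (F4),
$$\mathbb E\sum_{a\in\mathcal G}\big(\langle g,\Phi_a\rangle-\operatorname{div}\Phi_a\big)^2=O(d\log d).$$
Also $|\langle g,\Phi_a\rangle|\le R\|g\|$. Hence
$$\max_{a\in\mathcal G}|\operatorname{div}\Phi_a|/N\to0\quad\text{in probability.}\tag{4.4}$$

Suppose (4.1) holds and (4.3) fails. Then $k$ varies by at most $2K\log d$ on one of the intervals $[\beta/q^2,\beta]$ and $[\beta,q^2\beta]$. By Lemma 2.2, $D(z_{a''},z_{a'})\le2K\log d$ for all $a'\le a''$ in that interval.

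The interval contains $a$ and $qa$ for some $a\in\mathcal G$. By (2.3), $\|y_{qa}-y_a\|<R$, so the projection is inactive near $g$. Lemma 2.4(a) now gives
$$\sigma^{-1}\operatorname{div}\Phi_a=\mathrm{df}(qa)-\mathrm{df}(a)=T(qa,z_\beta)-T(a,z_\beta)+o(N).$$
The eigenvalues of $A(z_\beta)$ lie in $[0,1]$, and $\beta/2\le a\le qa\le2\alpha$. Therefore
$$T(qa,z_\beta)-T(a,z_\beta)\ge\frac{q-1}{1+2\alpha}\,T(a,z_\beta)\ge\frac{q-1}{1+2\alpha}\cdot\frac N2 .$$
By (4.4), this situation has vanishing probability. ∎

From now on, fix $K=K_d\to\infty$ slowly enough that (4.3) still holds w.h.p. Since $k\ge0$, we have $\log n\ge2K\log d$. Implied constants below do not depend on $K$.

### 4.2. Admissible tilts

For $\theta\in\mathbb R^m$, put $G_\theta(s)=-\log\nu(S_\theta\ge s)$. This function is convex by log-concavity, and $G_\theta(s)\ge s$ by Markov's inequality.

Given a constant $c_1$ and a sequence $\delta_d\to0$, call a tuple $(\gamma,N_0,\ell,\theta)\in\mathbb R^3\times\mathbb R^m$ *admissible* if:

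- **(A1)** $\gamma\ge1/d$, $\ |\gamma/\alpha-\rho|\le\delta_d$, $\ \sqrt d\le N_0\le d$, and $|T(\gamma,\theta)/N_0-1|\le\delta_d$;
- **(A2)** $|\ell-\log n|\le c_1\log d$;
- **(A3)** $G_\theta(s)\le s+c_1\log d$ whenever $|s-\log n|\le K\log d$.

With any tuple we associate
$$r=\gamma/\alpha,\qquad U_i=\exp\Big(\frac{S_\theta(Y_i)-\ell}r\Big),\qquad\xi_i=Y_i-\nabla\Lambda(\theta).$$

The *empirical tuple* is defined as follows. Let $a$ be as in Theorem 3.2, and round it up to a multiple $\gamma$ of $d^{-2}$. Let $N_0=\lceil N\rceil$ and $\theta=r\bar z=\gamma(b-\bar y)$. Let $\ell$ be the largest multiple of $r/d$ for which $\sum_iU_i\ge N_0$. By (2.2) and $N_0\le d$,
$$w_i=\frac{U_i}{\sum_jU_j},\qquad N_0\le\sum_jU_j\le N_0+2.\tag{4.5}$$
Let $p$ be the Gaussian density of $b$.

**Proposition 4.3.** There are $c_1$ and $\delta_d\to0$ such that w.h.p. the empirical tuple is admissible and
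$$p(b)\le e^{\delta_dN_0}\,p\big(\theta/\gamma+\nabla\Lambda(\theta)\big).\tag{4.6}$$

*Proof.* Condition on a value of $b$ satisfying (4.1) and (4.3). All estimates will be uniform over such $b$. We have $k(a)=\log n-c_0\lambda$ and $\beta/(1+1/K)\le a\le\beta$. So $\gamma/\beta\to1$, and $1-a/\alpha$ is bounded away from zero. Theorem 3.2 gives, w.h.p.,
$$a\|\Delta\|^2+H+|\langle z_a,\Delta\rangle|=O(\log d).\tag{4.7}$$
Next, $\theta-z_a=-\gamma\Delta+(\gamma-a)(b-y_a)$, and the last term has norm at most $2/d$ by (4.2). Together with (2.3), this yields
$$\|\theta-z_a\|^2+D(z_a,\theta)+|\langle\theta,\Delta\rangle|=O(\log d).\tag{4.8}$$

*Condition (A1).* Lemma 2.2 gives $D(z_\beta,z_a)=O(\log d)$. Two applications of Lemma 2.4(a) show that $T(\beta,\theta)=(1+o(1))N$. The same holds for $T(\gamma,\theta)$, because $\gamma/\beta\to1$. The remaining parts of (A1) follow from (4.1) and (4.2).

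*Condition (A2).* By (2.1) and (4.8), $S_\theta(\bar y)=\log n+O(\log d)$. Averaging $S_\theta(Y_i)=\ell+r\log U_i$ with the weights $w_i$ gives
$$S_\theta(\bar y)=\ell+r\log\sum_jU_j-rH=\ell+O(\log d).$$

*Condition (A3).* By (4.3), there are $a_\pm$ within a factor $1+1/K$ of $\beta$ with $k(a_\pm)=\log n\pm2K\log d$. Lemma 2.2 gives
$$D(z_{a_\pm},z_a)=O(1/K)\cdot O(K\log d)=O(\log d).$$
Hence $\|y_{a_\pm}-y_a\|^2=O(\log d)$ by (2.3). By (2.1) and (4.8), the numbers $s_\pm:=S_\theta(y_{a_\pm})$ satisfy
$$s_\pm=k(a_\pm)-D(z_{a_\pm},z_a)-D(z_a,\theta)+\langle\theta-z_a,y_{a_\pm}-y_a\rangle=k(a_\pm)+O(\log d).$$
The half-space $\{S_\theta\ge s_\pm\}$ contains $y_{a_\pm}$, and $k(a_\pm)\le2\log n=O(d^2)$. So (F1) gives $G_\theta(s_\pm)\le s_\pm+O(\log d)$. By convexity, this bound extends to $[s_-,s_+]$, which contains the window in (A3).

*The density bound.* We have $\theta/\gamma+\nabla\Lambda(\theta)=b+\zeta$, where $\zeta=(\nabla\Lambda(\theta)-y_a)-\Delta$. Moreover
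$$\log\frac{p(b)}{p(b+\zeta)}=\frac{\langle g,\zeta\rangle}\sigma+\frac{\|\zeta\|^2}{2\sigma^2}.\tag{4.9}$$
By (2.3) and (4.8), $\|\nabla\Lambda(\theta)-y_a\|=O(\sqrt{\log d})$. By (4.2) and (4.7), $\|\Delta\|^2=O(d\log d/N)=O(\sqrt{d\log d})$.

It remains to bound $-\langle g,\Delta\rangle$. Put $t=\sqrt{(\log d)/d}$ and $z=z_a-tg$, which is deterministic given $b$. Lemma 3.1(a) and (2.1) give, w.h.p.,
$$k(a)-D(z_a,z)+\langle z_a,\Delta\rangle-t\langle g,\Delta\rangle\le\log n+\lambda .$$
Since $D(z_a,z)\le2\log d$, we get $-\langle g,\Delta\rangle\le O(\sqrt{d\log d})$. Thus (4.9) is at most $O(\sqrt{d\log d})=o(N)$. ∎

## 5. The law of the optimal weights

### 5.1. An expected determinant

The first lemma follows from a classical identity for random Gram determinants [17].

**Lemma 5.1.** For i.i.d. square-integrable vectors $v_1,\dots,v_n$,
$$\mathbb E\det\Big(I+\sum_iv_iv_i^T\Big)\le\det\big(I+n\,\mathbb Ev_1v_1^T\big).$$

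*Proof.* Expand both sides in principal minors. By the Cauchy–Binet and Leibniz formulas, a principal minor of order $j$ of $\sum_iv_iv_i^T$ has expectation $\binom njj!$ times the corresponding minor of $\mathbb Ev_1v_1^T$. The latter minor is nonnegative, and $\binom njj!\le n^j$. ∎

Define a measure on $(0,\infty)$ by
$$\Pi(du)=\frac{(\rho+u)\,u^{-\rho-1}e^{-u}}{\Gamma(1-\rho)}\,du .$$
It satisfies $\Pi((u,\infty))=f_\rho(u)$ and $\int u\,d\Pi=1$.

**Proposition 5.2.** Fix a measurable $\phi$ with $|\phi(u)|\le u/2$. For a deterministic admissible tuple, put $M=\Gamma(1-\rho)\,ne^{-G_\theta(\ell)}$. Uniformly over such tuples,
$$\begin{aligned}&\mathbb E\Big[\det\Big(I+\frac\alpha{N_0}\sum_iU_i\xi_i\xi_i^T\Big)\prod_ie^{\phi(U_i)-U_i}\Big]\\&\qquad\le\det\big(I+\gamma A(\theta)\big)\exp\Big(-N_0+M\!\int(e^\phi-1)\,d\Pi+o(N_0+M)\Big).\end{aligned}$$

*Proof.* It suffices to argue along an arbitrary sequence of admissible tuples. Constants may depend on $\phi$. Write $G=G_\theta$, $A=A(\theta)$ and $U=U_1$.

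*Step 1: the law of $U$.* By (A3), $\theta\neq0$, so $U$ has a density. On the window in (A3), the convex function $G(s)-s$ takes values in $[0,c_1\log d]$. Therefore
$$|G'(s)-1|\le2c_1/K\qquad\text{for }|s-\log n|\le\tfrac K2\log d.$$
Let $\Psi(u)=n\mathbb P(U\ge u)=ne^{-G(\ell+r\log u)}$. By (A2) and $r\to\rho$, we have $\Psi(u)/M\to u^{-\rho}/\Gamma(1-\rho)$ for each $u>0$. Convexity also gives
$$\Psi(u)/\Psi(1)\le u^{-rG'(\ell)}\le\max\{1,u^{-(1+\rho)/2}\}\qquad\text{for all }u>0.$$

On $(0,d]$, the density of $U$ is $rG'(\ell+r\log u)\Psi(u)/(nu)$, and the factor $G'$ lies in $[0,2]$. Let $h$ be a fixed measurable function with $|h(u)|\le ue^{-u/2}$. Dominated convergence gives
$$\frac n{rM}\,\mathbb Eh(U)\to\int_0^\infty\frac{h(u)\,u^{-\rho-1}}{\Gamma(1-\rho)}\,du,\qquad\frac nM\,\mathbb E(1-e^{-U})=\int_0^\infty e^{-u}\frac{\Psi(u)}M\,du\to1 .$$
In the first limit, the range $u>d$ contributes only $O(de^{-d/2}/r)=o(1)$.

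Put $Z_0=\mathbb Ee^{\phi(U)-U}$ and $Z_1=\mathbb E[Ue^{\phi(U)-U}]$. Taking $h=(e^\phi-1)e^{-u}$ and $h=ue^{\phi-u}$, we obtain
$$n(Z_0-1)=M\big(q_0-1+o(1)\big),\qquad nZ_1/r=M\big(q_1+1+o(1)\big),\tag{5.1}$$
where
$$q_0=\rho\int(e^\phi-1)\frac{f_\rho(u)}u\,du,\qquad q_1=\int(e^\phi-1)f_\rho(u)\,du>-1 .$$
Note that $q_0+q_1=\int(e^\phi-1)\,d\Pi$. Also $M/n=O(e^{-\ell})\to0$, so $Z_0\to1$.

*Step 2: the covariance of the relevant samples.* Regard $U$ as a function of $y$, and let $dP=Z_1^{-1}Ue^{\phi(U)-U}d\nu$. Since $e^{S_\theta}=e^\ell U^r$, (5.1) and admissibility give
$$\frac{dP}{d\nu_\theta}=\frac{e^{-\ell}}{Z_1}\,U^{1-r}e^{\phi(U)-U}\le\frac{e^{-\ell}}{Z_1}=O\Big(\frac{e^{G(\ell)-\ell}}r\Big)\le d^{O(1)}.$$
Let $B$ be the second-moment matrix of $P$ about $\nabla\Lambda(\theta)$. By Lemma 2.4(b) and (A1),
$$\operatorname{Tr}[\gamma(I+\gamma A)^{-1}B]\le(1+o(1))N_0.\tag{5.2}$$

*Step 3: the determinant.* Tilt each sample by $e^{\phi(U_i)-U_i}/Z_0$, and apply Lemma 5.1 to $v_i=\sqrt{\alpha U_i/N_0}\,\xi_i$. The expectation in the statement is at most
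$$Z_0^n\det(I+\chi\gamma B),\qquad\text{where }\chi=\frac{nZ_1}{rN_0Z_0}.$$
By concavity of $\log\det$, followed by (5.1) and (5.2),
$$\begin{aligned}\log\frac{\det(I+\chi\gamma B)}{\det(I+\gamma A)}&\le\chi\operatorname{Tr}[\gamma(I+\gamma A)^{-1}B]-T(\gamma,\theta)\\&\le M(q_1+1)-N_0+o(N_0+M).\end{aligned}$$
Adding $n\log Z_0\le M(q_0-1+o(1))$ completes the proof. ∎

### 5.2. The limit theorem

Define the *weight profile*
$$F_n(u)=\frac1N\,\#\{i:Nw_i>u\},\qquad u>0.$$
It is a probability density, because $\sum_iw_i=1$. The function $f_\rho$ is the Gamma density with shape $1-\rho$.

**Theorem 5.3.** Under Assumption 4.1, $F_n(u)\to f_\rho(u)$ in probability for every $u>0$. Moreover,
$$\int_0^\infty\Big|F_n(u)-\frac{u^{-\rho}e^{-u}}{\Gamma(1-\rho)}\Big|\,du\to0\quad\text{in probability.}$$

*Proof.* Fix $u_0>0$, $\varepsilon>0$ and a sign, and let
$$\psi(u)=\pm\big(\mathbf 1_{\{u>u_0\}}-f_\rho(u_0)\,u\big)-\varepsilon u .$$
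Then $\psi(u)/u$ is bounded and $\int\psi\,d\Pi=-\varepsilon$. So for a sufficiently small fixed $\tau>0$, the function $\phi=\tau\psi$ satisfies
$$|\phi(u)|\le u/2,\qquad\int(e^\phi-1)\,d\Pi<0.\tag{5.3}$$

Fix values of $(\gamma,N_0,\ell)$. Let $\mathcal E$ be the event that the empirical tuple has these first three entries, is admissible, satisfies (4.6), and has $\sum_i\psi(U_i)\ge\varepsilon N_0$.

For a fixed sample, consider the map
$$\theta\mapsto b=\theta/\gamma+\nabla\Lambda_n(\theta/r).$$
It is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\mathbb R^m$. By (2.2), its inverse is $b\mapsto r\bar z$. Its Jacobian is $\gamma^{-m}\det(I+\alpha\nabla^2\Lambda_n(\theta/r))$.

The matrix $\nabla^2\Lambda_n(\theta/r)$ is the covariance of the $Y_i$ under the weights $U_i/\sum_jU_j$. On $\mathcal E$, (4.5) therefore gives
$$\nabla^2\Lambda_n(\theta/r)\preceq\frac1{N_0}\sum_iU_i\xi_i\xi_i^T,\qquad 1\le e^{(1-\tau\varepsilon)N_0+2}\prod_ie^{\phi(U_i)-U_i}.$$

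Write $\mathbb P(\mathcal E)=\mathbb E\int\mathbf 1_{\mathcal E}\,p(b)\,db$, where the expectation is over the sample. Change variables to $\theta$, insert these two bounds and (4.6), and apply Tonelli's theorem. With $\Theta$ the deterministic set of those $\theta$ that make the tuple admissible, we get
$$\begin{aligned}\mathbb P(\mathcal E)\le{}&e^{(1+\delta_d-\tau\varepsilon)N_0+2}\int_\Theta\gamma^{-m}\,p\big(\theta/\gamma+\nabla\Lambda(\theta)\big)\\&\times\mathbb E\Big[\det\Big(I+\frac\alpha{N_0}\sum_iU_i\xi_i\xi_i^T\Big)\prod_ie^{\phi(U_i)-U_i}\Big]\,d\theta .\end{aligned}$$

Inside the integral $\theta$ is deterministic, so Proposition 5.2 applies. By (5.3), the total coefficient of $M$ is negative for large $d$, and that term can be dropped. Hence, uniformly in $(\gamma,N_0,\ell)$,
$$\mathbb P(\mathcal E)\le e^{-\tau\varepsilon N_0/2}\int_{\mathbb R^m}p\big(\theta/\gamma+\nabla\Lambda(\theta)\big)\det\big(I/\gamma+A(\theta)\big)\,d\theta=e^{-\tau\varepsilon N_0/2}.$$
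The last equality is the change of variables $\theta\mapsto\theta/\gamma+\nabla\Lambda(\theta)$ for the exact problem.

By (A1) and (A2), an admissible empirical tuple has only $d^{O(1)}$ possible values of $(\gamma,N_0,\ell)$, each with $N_0\ge\sqrt d$. A union bound and Proposition 4.3 show that w.h.p. $\sum_i\psi(U_i)<\varepsilon N_0$ for both signs. Since $\varepsilon$ is arbitrary, (4.5) gives
$$\#\{i:U_i>u_0\}/N\to f_\rho(u_0)\quad\text{in probability.}$$

The ratio $U_i/(Nw_i)$ does not depend on $i$ and tends to one. Monotonicity in $u_0$ and continuity of $f_\rho$ now give the pointwise claim. Finally, $F_n$ and $f_\rho$ are probability densities, so
$$\mathbb E\int|F_n-f_\rho|\,du=2\int\mathbb E(f_\rho-F_n)_+\,du\to0$$
by dominated convergence. ∎

## 6. Thresholding and denoising

Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the ordered weights. The theorem determines how much mass survives the thresholding step of [9].

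**Corollary 6.1.** Under Assumption 4.1,
$$\max_{j\le n}\Big|\sum_{i\le j}w_{(i)}-\int_0^\infty\min\{f_\rho(u),j/N\}\,du\Big|\to0\quad\text{in probability.}$$

*Proof.* We have $\sum_{i\le j}w_{(i)}=\int_0^\infty\min\{F_n(u),j/N\}\,du$. Apply Theorem 5.3. ∎

If $\rho=0$ and $0<t\le1$, the largest $\lfloor tN\rfloor$ weights have limiting mass $t(1+\log(1/t))$. Thus $N$ samples carry asymptotically all the mass, and no smaller fixed fraction of $N$ does. If $\rho>0$, the limiting mass outside the largest $\lfloor tN\rfloor$ weights has order $t^{1-1/\rho}$ as $t\to\infty$.

We end by verifying the hypotheses for independent pixels.

**Corollary 6.2.** Let $C=I$ and $\mu=\mu_1^{\otimes d}$, where $\mu_1$ has a fixed log-concave density on $[0,1]$ with variance $v$. Let $\hat x\in[0,1]^d$ and $b=\hat x+\sigma g$.

(a) If $\log d\ll\log n\ll d$, then Assumption 4.1 holds with $\rho=0$, and w.h.p.
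$$N=(1+o(1))\,\frac{d\sqrt{2v\log n}}{\|b-\mathbb E_\mu\|}\asymp\sqrt{d\log n}.$$

(b) Suppose that the empirical distribution of the entries of $\hat x$ converges. For every $\rho\in(0,1)$ there is $t_\rho>0$ such that Assumption 4.1 holds with this $\rho$ whenever $(\log n)/d\to t_\rho$. In that case $N\asymp d$ w.h.p.

*Proof.* Only the two limits in Assumption 4.1 need proof. Constants may depend on $\mu_1$. Put $\tilde b=b-\mathbb E_\mu$ and $L=L_{\mu_1}$, so that $0<L''\le1$ and $|L'''|\le1$. The $j$th coordinate $z$ of $z_a$ solves
$$z/a+L'(z)-L'(0)=\tilde b_j .$$
Hence $|z|\le a|\tilde b_j|$ and $z=a\tilde b_j(1+O(a))$.

(a) This coordinate contributes $zL'(z)-L(z)=vz^2/2+O(|z|^3)$ to $k(a)$, and $L''(z)=v+O(|z|)$. W.h.p. $\|\tilde b\|^2\asymp d$ and $\sum_j|\tilde b_j|^3=O(d)$. Summing over $j$ gives, uniformly for $a\le1$,
$$k(a)=\tfrac v2a^2\|\tilde b\|^2(1+O(a)),\qquad\mathrm{df}(a)=avd\,(1+O(a)).$$
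Therefore $\beta=(1+o(1))\sqrt{2(\log n)/v}\,/\|\tilde b\|\to0$, and the formula for $N$ follows. The condition $\log n\gg\log d$ gives $N\gg\sqrt{d\log d}$.

(b) By Lemma 2.2 in dimension one, each coordinate's contribution to $k(a)$ is at most $a\tilde b_j^2/2$ and is almost surely strictly increasing in $a$. It is also continuous in $b_j$. By the law of large numbers, $k(a)/d\to k_\infty(a)$ in probability, with $k_\infty$ positive and strictly increasing.

Take $t_\rho=k_\infty(\rho\alpha)$. Then $\beta\to\rho\alpha$. W.h.p. a fixed fraction of the coordinates of $z_\beta$ lie in a fixed compact interval, on which $L''$ is bounded below. Hence $N\asymp d$. ∎

For a typical ground truth and small noise, part (a) gives $N\approx\sqrt{2d\log n}$. At $d=784$ and $n=60{,}000$ this is about $131$, the same order as the 157 images retained in [9]. The comparison is only suggestive, since MNIST is not log-concave and the result is asymptotic. Multimodal priors, sample sizes polynomial in $d$, and the critical case $\rho=1$ are not covered here.
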